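# Filtering Near an Optimal $k$-Means Clustering: Lower Bounds and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A stage of Lloyd's $k$-means algorithm assigns each of $n$ data points in $\mathbf{R}^d$ to the nearest of $k$ centers. The filtering algorithm of Kanungo et al. does this by traversing a tree built on the points. In fixed dimension it visits $O(k\log n+n/\rho^2)$ nodes when the clusters have separation $\rho$ and the centers are near the cluster means. We study how far this bound can be improved near an optimal clustering, for fixed $d\ge2$, $k>2d$ and $\rho\ge1$, with repeated points allowed. First, we construct data sets on which every tree, whatever the shape of its cells, needs $\Omega(k^{1/d}(n/\rho^2)^{1-1/d})$ nodes for some globally optimal $\rho$-separated clustering. Second, for axis-aligned cells and centers within relative distance $\delta\le1/2$ of a $\rho$-separated optimum, we show that the best possible worst-case bound is
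$$\Theta\big(k+\min\{n/\rho^2,\;k^{1/d}n^{1-1/d}+\delta n\}\big).$$
The upper bound $O(k^{1/d}n^{1-1/d}+\delta n)$ holds for every data set, without any separation. Consequently, every optimal clustering forms $O(k^{1/d}n^{1-1/d})$ runs in Morton order, and in the worst case no order does better.

## 1 Introduction

Clustering by $k$-means is used throughout vector quantization, image processing and data analysis, often with many points in few dimensions. The usual heuristic is Lloyd's algorithm [12], which alternately assigns points to their nearest centers and moves the centers to the resulting centroids. The assignment step can be accelerated by storing the points in a kd-tree and assigning whole subtrees at once. This idea is due independently to Alsabti, Ranka and Singh [1], to Pelleg and Moore [14], and to Kanungo, Mount, Netanyahu, Piatko, Silverman and Wu [8], whose version is called the *filtering algorithm*.

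Kanungo et al. analyzed the late stages of the computation. Suppose that the points are sampled from $k$ distributions with separation $\rho$, and that the centers are close to the means. For fixed dimension and closeness parameters, they proved that $O(k\log n+n/\rho^2)$ nodes are visited in expectation. For fixed $\rho$ this is linear in $n$. Their experiments, however, showed large savings even on data with no visible clusters. Curtin [5] later bounded the time per stage of a dual-tree method by $O(n+k\log k)$, under assumptions on expansion constants and tree balance. Bazzani and Dasgupta [3] proved lower bounds for kd-trees in a different setting, nearest neighbor search in high dimensions.

Sublinear node counts are suggested by range searching. Chazelle and Welzl [4] showed that any $n$ points can be ordered so that each hyperplane separates $O(n^{1-1/d})$ consecutive pairs, and that this is optimal. Applied to all bisectors, their theorem divides any Voronoi partition into $O(k^2n^{1-1/d})$ runs of consecutive points. For arbitrary centers, a factor linear in $k$ is unavoidable: equally spaced collinear centers, with a random axis and offset, cut any ordering of a grid into $\Omega(\min\{n,kn^{1-1/d}\})$ runs on average. But for large $k$ such centers are very poor solutions. The purpose of this paper is to determine what happens at good ones.

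One might expect optimal centers to admit no interesting lower bound, since a tree could be built around the optimal clustering. In Section 3 we defeat this strategy with a grid for which *every* axis-parallel cut is globally optimal. For $k>2d$, any tree must then visit $\Omega(k^{1/d}(n/\rho^2)^{1-1/d})$ nodes at some $\rho$-separated optimum. A second construction gives a stronger bound for axis-aligned cells.

In Section 4 we match the second bound for all $\rho\ge1$, and the first for constant $\rho$. On every data set, a simple kd-tree visits $O(k^{1/d}n^{1-1/d})$ nodes at any solution that cannot be improved by relocating one center. The reason is that such a solution has few points near its Voronoi boundaries. This principle has precedents. The boundary of an optimal quantizer has zero mass [6], and single-point moves create gaps between clusters [15]. Levrard introduced a margin condition as a statistical hypothesis [10], and showed that optimal quantizers necessarily satisfy a weaker condition of the same kind [11]. Our Lemma 4 is a version of this last observation. What we add is its use in the analysis of trees, with a summation over scales that makes the node bound independent of the spread and the balance of the clusters.

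## 2 The Filtering Algorithm and Stable Centers

Throughout, $d\ge2$ is fixed, implied constants depend only on $d$, and
$$\alpha=1-1/d.$$
The data form a multiset $P$ of $n$ points in $\mathbf{R}^d$, at least $k\ge2$ of them distinct. The *cost* of a set $Z=\{z_1,\dots,z_k\}$ of distinct centers is $\sum_{p\in P}\min_j|p-z_j|^2$. We call $Z$ *optimal* if its cost is minimum, and *stable* if its cost cannot be lowered by moving one center to any other position. Optimal sets are stable. Stability is the continuous form of the stopping condition for single-swap local search [9].

Let $Z$ be stable, let $P_j$ be the cluster of points nearest to $z_j$, and let $n_j=|P_j|$. However ties are broken, $P_j$ is nonempty and has centroid $z_j$, since otherwise moving $z_j$ would lower the cost. It follows that there are no ties: a tied point differs from $z_j$, so $z_j$ cannot be the centroid both with and without it. Adapting the parameters of [8], put
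$$r=\frac12\min_{i\ne j}|z_i-z_j|,\qquad \sigma^2=\max_j\frac1{n_j}\sum_{p\in P_j}|p-z_j|^2 .$$
We say that $Z$ is *$\rho$-separated* if $r\ge\rho\sigma$. A set $Y=\{y_1,\dots,y_k\}$ is *$\delta$-close* to $Z$ if $|y_j-z_j|\le\delta r$ for all $j$.

A *tree* for $P$ is a full binary tree whose leaves are the distinct points of $P$. We write $P_u$ for the multiset of points below a node $u$. In a *box tree*, each node also has a *cell* $C_u\supseteq P_u$, a closed axis-aligned box contained in its parent's cell.

Given centers $Y$, the filtering algorithm starts at the root with all centers as candidates. At an internal node $u$ it finds the candidate $y^*$ nearest to the midpoint of $C_u$. It discards every other candidate that is nowhere in $C_u$ strictly closer than $y^*$. Let $S_u$ be the set of indices of the survivors. By induction, the survivors include a nearest center of every point of $C_u$. If $|S_u|=1$, all of $P_u$ is assigned to $y^*$. Otherwise $u$ is *expanded*, and both children are visited with the survivors as candidates.

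Visited nodes that are not expanded, including visited leaves, are *terminal*. Their point sets partition $P$, and they outnumber the expanded nodes by one. The time for a stage is proportional to the number of *node-candidate pairs*, which is $k+2\sum_u|S_u|$, summed over expanded nodes.

Given a linear order of the distinct points, a *run* of a clustering is a maximal block of consecutive points from one cluster. A subtree occupies an interval of the leaf order. Hence any algorithm that covers $P$ by subtrees, each lying in one cluster, uses at least as many subtrees as there are runs. This is true for all cell shapes and pruning rules.

Our upper bounds use the *midpoint tree*, the binary form of the compressed quadtree [7]. Start with a hypercube containing $P$ and bisect it recursively, cycling through the coordinates. Points on a splitting plane go to the upper side. The internal nodes are the boxes both of whose halves receive data points, and the cell of a leaf is its point. The leaf order is known as *Morton order*. We need two standard packing properties.

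**Lemma 1** *In the midpoint tree the following hold for every $s>0$.*

*(i) A measurable set $X$ contains $O(\mathrm{vol}(X)/s^d)$ cells with diameter in $(s/2,s]$.*

*(ii) For any ball $B$ of radius $s$, the points of $P\cap B$ are covered by $O(1)$ nodes whose cells meet $B$ and have diameter at most $s$. Only $O(1)$ nodes $u$ have $P_u\subseteq B$ and a cell of diameter greater than $s$.*

**Proof**: Boxes have aspect ratio at most 2, and their diameter halves every $d$ bisections. The cells in (i) therefore have volume $\Omega(s^d)$ and come from at most $d$ levels, each with disjoint interiors.

For (ii), take the first level whose boxes have diameter at most $s$. Only $O(1)$ of them receive a point of $P\cap B$, and the points of each such box form the point set of a node whose cell lies in the box. These are the covering nodes. If $P_u\subseteq B$ and $C_u$ has diameter greater than $s$, then $P_u$ is a union of point sets of covering nodes. There are $O(1)$ such unions. □

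## 3 Lower Bounds

Both of our constructions use heavy points to hold the centers nearly in place, and a smaller number of points to make the tree work. Fix $n\ge k$ and $\rho\ge1$, and let $W=\lfloor n/(2k)\rfloor$.

A *gadget* has $\kappa$ *anchors*, where $2\le\kappa\le2d$ and $\kappa<k$. The anchors have norm at most 2 and pairwise distances at least 1, and each is repeated $W$ times. The gadget also has $N\ge1$ distinct *free points* of norm at most 1, where
$$100\,d\rho^2N\le W. \tag{1}$$
An *allocation* partitions the free points into possibly empty sets $Q_a$, one for each anchor $a$. Its clusters consist of the copies of $a$ together with $Q_a$. Writing $\Sigma(Q)$ for the vector sum of $Q$, we define its *value* to be
$$\sum_a\frac{|Wa+\Sigma(Q_a)|^2}{W+|Q_a|}.$$
The cost of these clusters about their centroids is the sum of $|p|^2$ over the gadget, minus the value.

The data set *generated* by a gadget consists of $b=\lfloor(k-1)/\kappa\rfloor=\Omega(k)$ translates of it, and $k-b\kappa\ge1$ isolated points. We place these pieces at mutual distances at least $10\sqrt n$, and repeat the isolated points to bring the total to $n$. This is possible because the gadgets hold at most $3n/4$ points, and (1) implies $k\le n/4$.

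**Lemma 2** *Choose an allocation in each gadget, and let $Z$ consist of the centroids and the isolated points. These $k$ clusters satisfy $r\ge1/3$ and $\sigma\le1/(3\rho)$. If every allocation has maximum value, then $Z$ is optimal and its clusters are the chosen ones.*

**Proof**: A free point is within distance 3 of each anchor of its gadget. So each centroid is within $3N/W$ of its anchor, and $\sigma^2\le9N/W$. The first claim follows from (1).

Let $\mathrm{opt}(j)$ be the least cost of one gadget with $j$ centers. Then $\mathrm{opt}(\kappa)\le9N$. If two anchors share a nearest center, the cost is at least $W/2>\kappa\,\mathrm{opt}(\kappa)$. Hence $\mathrm{opt}(\kappa)$ is attained by any allocation of maximum value, and
$$\mathrm{opt}(j)\ge(1+\kappa-j)\,\mathrm{opt}(\kappa)\qquad\text{for all }j\ge1.$$

A center serving two pieces costs at least $50n>9bN$, so an optimal solution has no such center. It therefore devotes at most $b\kappa$ centers to the gadgets. Summing the last inequality shows that its cost is at least $b\,\mathrm{opt}(\kappa)$. The chosen clusters attain this cost, so $Z$ is optimal and every point is assigned to its nearest center. □

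### 3.1 Arbitrary Trees

Moving a cut through a grid moves the centroids on both sides of it. We space the layers of the grid so that the cost stays exactly the same.

Let $m\ge2$, $N=m^d$ and $M=m^{d-1}$, and assume (1). Define
$$\phi(w)=\sqrt{(W+w)(W+N-w)},\qquad 0\le w\le N.$$
The graph of $\phi$ is an arc of a circle of radius $H=W+N/2$, symmetric about $w=N/2$. Putting $\xi=N/(2W)$, we have
$$W\le\phi\le H,\qquad|\phi'|\le\xi,\qquad\phi''=-H^2/\phi^3\le-1/(2W). \tag{2}$$
For $1\le t\le m$ let
$$x_t=\frac{\phi(tM)-\phi((t-1)M)}{M}.$$
Then $x_1>\dots>x_m$, $x_{m+1-t}=-x_t$, and $|x_t|\le\xi$. (Up to affine changes, $\phi'$ is part of the quantile function of Student's distribution with two degrees of freedom. For that distribution, every threshold is known to lie midway between the means of its two sides [13].)

The *grid gadget* has free points $G=\{x_1,\dots,x_m\}^d$ and the $2d$ anchors $\pm(\phi(0)/W)e_i$, where $e_1,\dots,e_d$ are the coordinate vectors. The next lemma will show that no oblique cut, and no division among several anchors, improves on an axis-parallel cut.

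**Lemma 3** *For every anchor $a$ and every $Q\subseteq G$,*
$$|Wa+\Sigma(Q)|\le\phi(|Q|).$$
*Equality holds if $Q$ consists of the $t$ layers orthogonal to $a$ that are nearest to $a$, for any $0\le t\le m$.*

**Proof**: By symmetry, assume that $Wa=\phi(0)e_1$. Let $q=|Q|$, and let $q_t$ be the number of points of $Q$ with first coordinate $x_t$. Define $f$ on $[0,N]$ to equal $q_t/M$ on the $t$th interval of length $M$. Let $\chi$ be the indicator of $[0,q]$, and put $E=\int_0^N|\chi-f|$.

The first coordinate of $Wa+\Sigma(Q)$ is $X=\phi(0)+\int_0^Nf\phi'$, and $X\ge W-N\xi\ge0$. Since $\chi$ and $f$ have the same integral,
$$\phi(q)-X=\int_0^N(\chi(w)-f(w))(\phi'(w)-\phi'(q))\,dw.$$
Both factors are nonnegative for $w<q$ and nonpositive for $w>q$. So by (2),
$$\phi(q)-X\ \ge\ \frac1{2W}\int_0^N|\chi(w)-f(w)|\,|w-q|\,dw\ \ge\ \frac{E^2}{8W}.$$
The last step uses $|\chi-f|\le1$: the integral is smallest when the mass $E$ fills an interval centered at $q$. It follows that $\phi(q)^2-X^2\ge E^2/8$.

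Now consider any other coordinate. It sums to zero over each layer. Its sum over the part of $Q$ in layer $t$ is therefore at most $\xi\min\{q_t,M-q_t\}$ in absolute value. Since $|\chi-f|\ge\min\{f,1-f\}$, these bounds add up to at most $\xi E$. Thus the other coordinates contribute at most $(d-1)\xi^2E^2\le E^2/8$ to the squared norm, which proves the inequality.

If $Q$ consists of the first $t$ layers, then $f=\chi$ almost everywhere. Hence $E=0$ and $X=\phi(q)$, and equality holds. □

We can now state our first lower bound.

**Theorem 1** *For all $n\ge k>2d$ and $\rho\ge1$, there is a multiset of $n$ points in $\mathbf{R}^d$ with the following property. For every linear order of its distinct points, some optimal $\rho$-separated set of $k$ centers has*
$$\Omega\big(k+k^{1/d}(n/\rho^2)^{1-1/d}\big)$$
*runs. In particular, for every tree, some such set forces this many nodes to be visited.*

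The tree may be built with unlimited computation and with knowledge of all optimal solutions. The averaging step below is the usual grid argument for crossing numbers [4]. The new ingredient is that all the cuts it uses are optimal clusterings.

**Proof**: Let $m=\lfloor(W/(100d\rho^2))^{1/d}\rfloor$. If $m<2$, then $n/\rho^2=O(k)$, and any multiset with exactly $k$ distinct points will do. Otherwise take the data set generated by the grid gadget.

By Lemma 3, every allocation has value at most
$$\sum_a\frac{\phi(|Q_a|)^2}{W+|Q_a|}=\sum_a(W+N-|Q_a|)=2d(W+N)-N.$$
For $1\le i\le d$ and $1\le t<m$, define a *cut* as follows. The anchor in direction $e_i$ receives its $t$ nearest layers, the opposite anchor receives the other $m-t$, and the remaining anchors receive nothing. Every cut attains equality. By Lemma 2, we may choose a cut independently in each gadget and obtain an optimal $\rho$-separated solution.

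Fix an order, and restrict it to the free points of one gadget. Each of the $N-1$ consecutive pairs is separated by at least one of the $d(m-1)$ cuts. So some cut separates at least
$$\frac{m^d-1}{d(m-1)}\ge\frac{m^{d-1}}d$$
pairs. Its two clusters have at least this many runs in the full order. Choosing such a cut in every gadget gives at least $bm^{d-1}/d$ runs. Since $b=\Omega(k)$ and $m^d=\Omega(n/(k\rho^2))$, the theorem follows. □

### 3.2 Box Trees

A box can cross a bisector even when all of its points lie on one side. Exploiting this gives a stronger bound, with one set of centers that is hard for all box trees at once.

**Theorem 2** *For all $n\ge k\ge3$, $\rho\ge1$ and $0\le\delta\le1/2$, there are a multiset of $n$ points in $\mathbf{R}^d$, an optimal $\rho$-separated set $Z$ of $k$ centers, and a set $Y$ that is $\delta$-close to $Z$, such that on every box tree the filtering algorithm with centers $Y$ visits*
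$$\Omega\big(k+\min\{n/\rho^2,\ k^{1/d}n^{1-1/d}+\delta n\}\big)$$
*nodes.*

For $\delta=0$, this is $\Omega(k^{1/d}n^{1-1/d})$ throughout the range $1\le\rho\le(n/k)^{1/(2d)}$. We shall see that it is tight. Within this range, then, separation does not improve the worst case at optimal centers.

**Proof**: Let $m$ be the largest positive integer such that $N=m^{d-1}$ satisfies both (1) and
$$N\le\max\{(W/d)^\alpha,\ \delta W/3\}.$$
If there is none, the claimed bound is $\Theta(k)$, and $k$ distinct points suffice. Otherwise $bN$ has the claimed order of magnitude. It is enough to show that no terminal node holds two free points.

Let $v=(1,\dots,1)/\sqrt d$. The anchors are $v$ and $-v$. The free points form a $(d-1)$-dimensional grid in the hyperplane $x\cdot v=0$, centered at the origin, with $m$ points per side and spacing $1/(m\sqrt d)$. They sum to zero and have norm at most $1/2$.

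The allocation giving a set $Q$ of $q$ free points to $v$ has value
$$(2W+N)\,\frac{W^2+|\Sigma(Q)|^2}{W(W+N)+q(N-q)}.$$
We have $|\Sigma(Q)|^2\le\min\{q,N-q\}^2/4\le q(N-q)W/(W+N)$. So the value is at most $(2W+N)W/(W+N)$, with equality for $q=N$. Lemma 2 gives an optimal $\rho$-separated set $Z$ whose centers in each gadget are $Wv/(W+N)$ and $-v$.

If $N\le(W/d)^\alpha$, take $Y=Z$. The bisector in a gadget is $x\cdot v=-\eta$, where $\eta=N/(2(W+N))$. Since $dmN\le W$, we have $\eta<1/(2dm)$. Otherwise $N/W\le\delta/3\le\delta r$, and we let $Y$ consist of the anchors and the isolated points. This set is $\delta$-close to $Z$, and its bisector has $\eta=0$.

A box containing distinct free points $p,p'$ of one gadget also contains their coordinatewise minimum and maximum. These two corners have norm at most 1. Their inner products with $v$ are $\mp\|p-p'\|_1/(2\sqrt d)$, which have absolute value at least $1/(2dm)$. They lie strictly on opposite sides of the bisector, so the box is not the cell of a terminal node. Nor can a terminal node hold points of two gadgets. □

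A small change shows that optimality matters for the upper bounds to come. Take $N=m^{d-1}$ as large as (1) permits, put $\eta=1/(4dm)$, and move the anchor $v$ to $(1-2\eta)(1+N/W)v$. Allocating all free points to this anchor gives centroids $(1-2\eta)v$ and $-v$, with bisector $x\cdot v=-\eta$. This is a $\rho$-separated fixed point of Lloyd's algorithm, and the same argument gives $\Omega(n/\rho^2)$ visited nodes. Thus the term $n/\rho^2$ of [8] cannot be improved using separation alone, even for $\delta=0$.

This example and Theorem 2 also apply to the sampling model of [8]. Use the uniform distribution on $P$ as the mixture, and keep the same centers. A sample of size $n$ contains each distinct point with probability at least $1-1/e$, so the bounds hold in expectation.

## 4 Analysis Without Separation

In this section $P$ is arbitrary, $Z$ is stable, and the filtering algorithm runs on the midpoint tree with a set $Y$ that is $\delta$-close to $Z$. The idea is to balance two counts. The cells of expanded nodes lie along hypersurfaces, so few of them are large. The small ones hold only nearly tied points, and stability allows few such points.

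Define the *gap* of a point $p$ with respect to center $j$ by
$$\gamma_j(p)=\Big|\,|p-y_j|-\min_{i\ne j}|p-y_i|\,\Big|.$$

**Lemma 4** *Let $R>0$ and $h\ge0$, and suppose that $\tau=h+2\delta r\le R/50$. For each $j$, the number of data points $p$ with $R\le|p-y_j|\le2R$ and $\gamma_j(p)\le h$ is $O(n_j\tau/R)$.*

**Proof**: For such a point, $|p-z_j|$ lies in $[0.99R,2.01R]$ and differs from $\min_{i\ne j}|p-z_i|$ by at most $\tau$. The squares of these two distances therefore differ by at most $5\tau R$.

Cover space by $O(1)$ cones with apex $z_j$ and half-angle $\pi/3$. Divide the points in question according to their cone, and according to whether they belong to $P_j$. Let $Q$ be one class, of size $q>0$, and put $w=\sum_{p\in Q}(p-z_j)$. Projecting onto the axis of the cone gives $|w|^2\ge q^2R^2/5$.

Let $P_j'$ be $P_j\setminus Q$ if $Q\subseteq P_j$, and $P_j\cup Q$ otherwise. Assign $P_j'$ to $z_j$, and each remaining point to its nearest center other than $z_j$. This raises the cost by at most $5\tau Rq$. Since $z_j$ is the centroid of $P_j$, the vectors $p-z_j$ sum to $\pm w\neq0$ over $P_j'$. Moving $z_j$ to the centroid of $P_j'$ then saves $|w|^2/|P_j'|$. By stability,
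$$\frac{q^2R^2}{5(n_j+q)}\le5\tau Rq.$$
Hence $q\le25(\tau/R)(n_j+q)$, and so $q\le50n_j\tau/R$. □

Next we relate gaps to the algorithm. For an expanded node $u$, let $s_u$ be the diameter of $C_u$, and let $g_u$ be the diameter of its set of surviving centers. The bisector of $y^*$ and any other survivor $y_j$ meets $C_u$. So the affine function $|x-y_j|^2-|x-y^*|^2$ vanishes somewhere in $C_u$, and its gradient has norm at most $2g_u$. Consequently
$$\big|\,|x-y_i|^2-|x-y_j|^2\big|\le4s_ug_u\qquad(x\in C_u,\ i,j\in S_u). \tag{3}$$

For $p\in P_u$ and $j\in S_u$, some $i\in S_u\setminus\{j\}$ satisfies $\gamma_j(p)\le\big||p-y_j|-|p-y_i|\big|$. Indeed, if $y_j$ is nearest to $p$ then any other survivor will do, and otherwise we take a survivor nearest to $p$. By the triangle inequality and (3),
$$\gamma_j(p)\le g_u\qquad\text{and}\qquad\gamma_j(p)\,|p-y_j|\le4s_ug_u. \tag{4}$$

A *scale* is a number $g=2^\ell r$ with $\ell$ a positive integer. An expanded node *has scale $g$* if $g/2<g_u\le g$. When $\delta<1/2$ we have $g_u>r$, so every expanded node has a scale. A *$g$-group* is a nonempty set $A$ of indices whose centers in $Y$ have diameter at most $g/16$. Its weight is $n_A=\sum_{j\in A}n_j$.

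**Lemma 5** *Let $\delta\le1/2000$, let $g$ be a scale, and let $A$ be a $g$-group. The number of expanded nodes $u$ of scale $g$ with $S_u\cap A\ne\emptyset$ is $O(n_A^\alpha+\delta n_Ar/g)$.*

**Proof**: For each such node choose $j(u)\in S_u\cap A$. Since $g_u>g/2$, we may also choose $i(u)\in S_u$ with
$$g/4<|y_{i(u)}-y_{j(u)}|\le g.$$
Let $o$ be one of the centers of $A$. For $R\in\{g,2g,4g,\dots\}$, let $U_R$ consist of those nodes for which $R$ is the least of these radii such that $P_u$ lies within distance $R$ of $o$. Put $K=n_Ag/R$. We will prove that
$$|U_R|=O(K^\alpha+\delta n_Ar/R). \tag{5}$$
The lemma then follows by summing two geometric series.

Assume that $U_R$ is nonempty. We first show that $K=\Omega(1)$. This is clear if $R<400g$. Otherwise take $u\in U_R$ and $j=j(u)$. Some $p\in P_u$ has $|p-o|>R/2$, and hence $|p-y_j|\ge R/4\ge100g$. By (4), $\gamma_j(p)\le g$. Lemma 4, applied with radius $|p-y_j|$ and $h=g$, gives $1=O(n_jg/R)=O(K)$.

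Let $s_0=10^{-5}R\min\{1,K^{-1/d}\}$. We call a node of $U_R$ *large* if $s_u>R$, *medium* if $s_0<s_u\le R$, and *small* otherwise. By Lemma 1(ii), the number of large nodes is $O(1)=O(K^\alpha)$.

Next we count the medium nodes. All the centers $y_{i(u)}$ lie within $2g$ of $o$, so the indices $i(u)$ can be divided into $O(1)$ $g$-groups. Fix one such group $A'$. Choose a node $u_0$ with $i(u_0)\in A'$, and let $e$ be the unit vector from $y_{j(u_0)}$ toward $y_{i(u_0)}$. Then $(y_i-y_j)\cdot e\ge g/8$ for all $i\in A'$ and $j\in A$. It follows that the continuous, piecewise affine function
$$F(x)=\min_{j\in A}|x-y_j|^2-\min_{i\in A'}|x-y_i|^2$$
increases at rate at least $g/4$ in direction $e$.

Suppose that $i(u)\in A'$ and $s/2<s_u\le s\le R$. For $x\in C_u$, the survivors include a nearest center of $x$, a member of $A$, and a member of $A'$. By (3), each minimum in $F(x)$ exceeds the squared distance from $x$ to $Y$ by an amount between 0 and $4sg$. Hence $C_u$ lies in
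$$\{x:\ |F(x)|\le4sg,\ |x-o|\le2R\}.$$
Every line parallel to $e$ meets this set in length at most $32s$, so its volume is $O(sR^{d-1})$. By Lemma 1(i) it contains $O((R/s)^{d-1})$ such cells. Summing over the groups $A'$, and over the values $s=R,R/2,\dots$ that exceed $s_0$, we obtain $O((R/s_0)^{d-1})=O(K^\alpha)$ medium nodes.

Finally, let $u$ be small, $p\in P_u$ and $j=j(u)$. We claim that
$$R/10\le|p-y_j|\le2R.$$
The upper bound is immediate. If $R\ge2g$, then $|p-y_j|\ge R/2-s_0-g/16\ge R/10$. If $R=g$, then $p$ is farther than $g/8$ from one of $y_{i(u)}$ and $y_j$, and (3) gives $|p-y_j|^2\ge g^2/64-4s_0g\ge g^2/100$. This proves the claim.

By (4), $\gamma_j(p)\le h$, where $h=40s_0g/R$. Since $r\le g\le R$, we have $h+2\delta r\le R/500$. We may therefore apply Lemma 4 to each $j\in A$ and each radius $2^\ell R/10$, for $0\le\ell\le4$. The total number of points below small nodes is
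$$O\big(n_A(s_0g/R^2+\delta r/R)\big)=O(K^\alpha+\delta n_Ar/R).$$
The maximal small nodes have disjoint subtrees, each with fewer internal nodes than leaves. So the same bound holds for the number of small nodes, and (5) follows. □

Summing Lemma 5 over all groups would cost a factor equal to the number of scales. We avoid this by charging each node to the lighter of two groups. For each scale $g$, partition the centers into $g$-groups using a grid of cubes of diameter $g/16$. Call a group $A$ of this partition *light* if there is another group $A'$ in it, its *partner*, such that $n_{A'}\ge n_A$ and $g/2<|y_i-y_j|\le g$ for some $j\in A$ and $i\in A'$.

**Lemma 6** *The sum of $n_A^\alpha$ over all scales and all light groups is $O(\sum_jn_j^\alpha)$.*

**Proof**: Give $y_j$ weight $n_j$. For a uniformly shifted grid of side $t$, let $\Psi(t)$ be the expected sum, over its cubes, of the $\alpha$th power of the weight in the cube. By subadditivity, $0\le\Psi(t)\le\sum_jn_j^\alpha$.

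Let $\lambda$ be the least power of two with $\lambda\ge4d$. Fix a scale $g$. Take a randomly shifted *coarse* grid of side $\lambda g$, and refine it to a *fine* grid of side $g/\lambda$. The *loss* of a coarse cube is the sum of the $\alpha$th powers of the weights of its fine cubes, minus the $\alpha$th power of its own weight. Losses are nonnegative, and their expected total is $\Psi(g/\lambda)-\Psi(\lambda g)$.

Let $A$ be light, with partner $A'$. Their union has diameter at most $2g$, so it lies in one coarse cube with probability at least $1-2d/\lambda\ge1/2$. Suppose that it does. The two groups are more than $g/4$ apart, so no fine cube meets both. Let $w$ be the weight of the fine cubes meeting $A$, and let $w'$ be the remaining weight of the coarse cube. Then $w,w'\ge n_A$, and the loss is at least
$$w^\alpha+(w')^\alpha-(w+w')^\alpha\ \ge\ (2-2^\alpha)\,n_A^\alpha,$$
because the left side increases in each variable.

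A coarse cube meets only $O(1)$ groups of the partition. Therefore the light groups of scale $g$ contribute $O(\Psi(g/\lambda)-\Psi(\lambda g))$. Over all scales, these differences telescope to at most $2(\log_2\lambda)\sum_jn_j^\alpha$. □

We now combine the lemmas. Let $\Delta$ be the ratio of the largest to the smallest distance between centers of $Z$, and let $L=\min\{k,\log_2(2\Delta)\}$.

**Theorem 3** *Let $Z$ be a stable set of $k$ centers for any multiset of $n$ points in $\mathbf{R}^d$ with at least $k$ distinct points. Let $Y$ be $\delta$-close to $Z$, where $0\le\delta\le1/2$. Run the filtering algorithm with centers $Y$ on the midpoint tree.*

*(a) The number of nodes visited is $O(\sum_jn_j^{1-1/d}+\delta n)$, and hence $O(k^{1/d}n^{1-1/d}+\delta n)$.*

*(b) If $Z$ is $\rho$-separated, this number is also $O(k+n/\rho^2)$.*

*(c) If $\delta\le1/2000$, the number of node-candidate pairs, and hence the time for the stage, is $O(Lk^{1/d}n^{1-1/d}+\delta n)$.*

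A few comments are in order. Parts (a) and (b) together match Theorem 2. Part (b) is the argument of [8], adapted to this tree. Parts (a) and (c) assume nothing about the distribution, the density or the cluster sizes. In (c), the term $\delta n$ is not multiplied by $k$.

Since the midpoint tree does not depend on $k$, part (a) with $Y=Z$ also has a purely geometric consequence. *For every point set and every $k$, each optimal $k$-means clustering has $O(k^{1/d}n^{1-1/d})$ runs in Morton order.* This is a higher-dimensional counterpart of the fact that optimal clusters on a line are intervals. By Theorem 1 with $\rho=1$, no other choice of order improves the worst-case bound when $k>2d$.

**Proof**: For (a) we may assume $\delta\le1/2000$, since the tree has fewer than $2n$ nodes. Let $u$ be an expanded node of scale $g$. Two survivors at distance $g_u$ belong to different groups of the partition at scale $g$, and at least one of these groups is light. By Lemma 5, the number of expanded nodes is
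$$O\Big(\sum_g\ \sum_{A\text{ light at scale }g}\big(n_A^\alpha+\delta n_Ar/g\big)\Big).$$
Lemma 6 bounds the first terms. The second terms sum to at most $\delta n\sum_gr/g=\delta n$. By concavity, $\sum_jn_j^\alpha\le k^{1/d}n^\alpha$.

For (b), Markov's inequality shows that at most $64n/\rho^2$ points are farther than $r/8$ from their centers in $Z$. By Lemma 1(ii), the other points are covered by $O(k)$ nodes, each with a cell within distance $r/4$ of some $z_j$. Every point of such a cell is within $3r/4$ of $y_j$, and at least $5r/4$ from every other center of $Y$. None of these nodes is expanded, so the points of each lie in a single terminal node. Hence there are $O(k+n/\rho^2)$ terminal nodes.

For (c), apply Lemma 5 with $A=\{j\}$. Center $j$ survives at $O(n_j^\alpha+\delta n_jr/g)$ expanded nodes of scale $g$. If it survives at any of them, some other center is at a distance in $(g/4,g]$ from $y_j$. This happens for at most $2(k-1)$ scales, and also for only $O(\log(2\Delta))$ scales. Summing over scales and centers gives $\sum_u|S_u|=O(L\sum_jn_j^\alpha+\delta n)$. □

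## 5 Concluding Remarks

We have determined, in fixed dimension and up to constant factors, the worst-case number of nodes that filtering on a box tree must visit near an optimal clustering. At the optimum itself, with no separation and $k>2d$, the answer is $\Theta(k^{1/d}n^{1-1/d})$. Neither differently shaped cells nor unlimited effort in building the tree can lower it. The upper bound offers one explanation of why filtering can be fast on unclustered data: a solution with too many nearly tied points can be improved by moving a single center.

The analysis has limits. Its constants grow at least exponentially with $d$. It does not cover the early stages of Lloyd's algorithm, and the example after Theorem 2 shows that it cannot extend to all fixed points. The factor $L$ in the running time cannot always be removed for the midpoint tree. If the $n=k$ points $4^{-i}(1,\dots,1)$ in the unit cube are their own centers, the internal nodes form a path and there are $\Theta(k^2)$ node-candidate pairs.

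Two questions remain. The first is whether the dependence on $\rho$ in Theorem 1 is tight for arbitrary trees when both $k$ and $\rho$ grow. The second concerns linear-size structures that store overlapping subsets, to which our lower bounds do not apply. Extending Theorem 1 to such structures would require a data set with too many distinct optimal clusters to store them all.

## References

[1] K. Alsabti, S. Ranka, and V. Singh. An efficient $k$-means clustering algorithm. In *Proceedings of the First Workshop on High Performance Data Mining*, 1998.

[2] S. Arya and D. M. Mount. Approximate range searching. *Computational Geometry*, 17:135–152, 2000. (Our count of medium nodes in Lemma 5 follows the pattern of their packing argument for convex ranges.)

[3] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[4] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

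[5] R. R. Curtin. Dual-tree $k$-means with bounded iteration runtime. arXiv:1601.03754, 2016.

[6] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, 2000.

[7] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[8] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. Piatko, R. Silverman, and A. Y. Wu. An efficient $k$-means clustering algorithm: Analysis and implementation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24:881–892, 2002.

[9] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for $k$-means clustering. *Computational Geometry*, 28:89–112, 2004.

[10] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 43:592–619, 2015.

[11] C. Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742, 2018.

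[12] S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28:129–137, 1982.

[13] V. B. Nevzorov, N. Balakrishnan, and M. Ahsanullah. Simple characterizations of Student's $t_2$-distribution. *The Statistician*, 52:395–400, 2003.

[14] D. Pelleg and A. Moore. Accelerating exact $k$-means algorithms with geometric reasoning. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 277–281, 1999.

[15] M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. In *Proceedings of the Thirteenth International Conference on Artificial Intelligence and Statistics*, pages 820–827, 2010.
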